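# On the convergence of no-regret learning in selfish routing over time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the repeated, non-atomic routing game with fluid queues, whose equilibria are the Nash flows over time. Players leave a common origin at fixed times, may take any path to their destination, and observe the travel times of those paths after each day. We first show that the convergence theorems of the static game fail here. On a network with initial queues, the discounted Hedge algorithm with harmonic discounts need not approach equilibrium, even on almost all days. We then show that equilibrium can nevertheless be learned on every single-origin network. If players ignore excess delays below any fixed $\varepsilon>0$, the same algorithm converges to an $\varepsilon$-equilibrium. If instead they gradually forget old observations, at polynomial rates that are faster for later departures, then each player has sublinear regret and the actual sequence of flows converges to the set of exact equilibria. Its equilibrium gap on day $\tau$ is $O(\log\log\tau/\log\tau)$.

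## 1. Introduction

In the static routing game, a player loads all the edges of her path at once. On a road network she reaches them one after another, and waits behind whoever arrived first. The standard model of this effect is the fluid queue of Vickrey (1969). Its equilibria, called Nash flows over time, were characterized by Koch & Skutella (2011) and Cominetti et al. (2015). Olver et al. (2021) proved uniqueness of the equilibrium arrival times for one destination and constant demand. These results describe the equilibrium, but leave open whether commuters who adjust their routes from day to day can find it.

For the static game, online learning answers this question. Blum et al. (2006) showed that no-regret players are close to equilibrium on most days. Krichene et al. (2014) obtained convergence of the actual sequence for no-regret approximations of the replicator dynamics, including discounted Hedge. They assume a discount sequence common to all players, and ask what happens without it. Both analyses rest on a convex potential. With queues, no such potential is available, and path costs need not even be monotone (Mounce & Smith, 2007).

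Convergence with queues is known in special cases. Mounce (2006) proved it for route swapping in the monotone case of one bottleneck per route. Kuwahara & Akamatsu (1993) observed that single-origin equilibria can be built in order of departure. For finitely many indivisible vehicles, such an ordering yields convergence of random better responses (Satsukawa et al., 2019); see also Cao et al. (2021). These arguments settle one vehicle at a time, which is not possible in a continuum. Instability is known for the different problem of choosing a departure time (Iryo, 2019; Bar-Gera et al., 2026). We know of no earlier convergence theorem for no-regret learning in the fluid model on general single-origin networks.

We prove three kinds of results.

- **The static guarantees fail.** Sublinear regret does not imply equilibrium, even with one destination, constant demand and four edges (Proposition 2). With several destinations and initial queues, discounted Hedge itself fails from suitable initial strategies, for every discount sequence of order $O(1/\tau)$ (Theorem 1).
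- **An indifference band restores convergence** on every single-origin network. With a fixed band $\varepsilon$, every player's Hedge strategy converges, and the limit is an $\varepsilon$-equilibrium (Theorem 2). With a slowly vanishing band, projected gradient descent has sublinear discounted regret and approaches exact equilibrium on almost all days (Theorem 3).
- **Player-specific rates give exact convergence of the actual sequence** on every single-origin network (Theorem 4 and Corollary 1). The algorithm is Hedge with forgetting. It has sublinear regret against arbitrary losses, and its parameters depend only on the player's position in the departure period.

The ordering by departure time comes from the work just cited, and indifference bands from Mahmassani & Chang (1987). Leslie & Collins (2003) used player-specific time scales to obtain convergence in certain finite games. One obstacle here is that, out of equilibrium, later players can overtake and delay earlier ones. Lemmas 3 and 5 control this feedback.

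Sections 2 and 3 describe the game and the algorithms, and Section 4 contains the results on convergence.

## 2. The model

### 2.1. Non-atomic routing game over time

Let $(\mathcal V,\mathcal E)$ be a finite directed graph. Edge $e$ has a capacity $\nu_e>0$ and a transit time $d_e>0$. It may also have an initial queue, which blocks it until time $b_e\ge0$. The usual model has $b_e=0$.

There are $K$ populations. Population $k$ departs at the measurable rate $u_k(\theta)\ge 0$ for $\theta\in[0,\Theta]$, and $\sum_k u_k\le U$. A player is a pair $x=(k,\theta)$.

**Assumption 1.** *All players leave from one origin $o$, from which every node is reachable. Population $k$ has a destination $o_k\ne o$, and its strategy set $\mathcal P_k$ consists of all simple paths from $o$ to $o_k$.*

This assumption holds throughout. Let $\mathcal P=\sqcup_k\mathcal P_k$ and $n=|\mathcal P|$. A measurable profile of mixed strategies $\pi(x)\in\Delta^{\mathcal P_k}$ defines a *flow* $h_p(\theta)=u_k(\theta)\pi_p(k,\theta)$, extended by zero after $\Theta$. We write $H_p(\theta)=\int_0^\theta h_p$ and

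$$\|h-h'\|_\theta=\sum_p\int_0^\theta|h_p-h'_p|,\qquad \operatorname{dist}(h,h')=\max_{p,\theta}|H_p(\theta)-H'_p(\theta)|\le\|h-h'\|_\Theta .$$

Let $F_{e,p}(\xi)$ be the mass of path $p$ that has entered $e$ by time $\xi$, and let $F_e=\sum_{p\ni e}F_{e,p}$. Queues are first-in first-out, so a player who enters $e$ at time $\xi$ leaves it at time

$$A_e(\xi)=d_e+\max_{0\le s\le\xi}\Big\{\max(s,b_e)+\frac{F_e(\xi)-F_e(s)}{\nu_e}\Big\}. \tag{1}$$

On the first edge of $p$ we have $F_{e,p}=H_p$. If $e'$ follows $e$ on $p$, then

$$F_{e',p}=0\ \text{ on }[0,A_e(0)],\qquad F_{e',p}(A_e(\xi))=F_{e,p}(\xi). \tag{2}$$

For $\xi\le\xi'$, equation (1) gives

$$\frac{F_e(\xi')-F_e(\xi)}{\nu_e}\le A_e(\xi')-A_e(\xi)\le \xi'-\xi+\frac{F_e(\xi')-F_e(\xi)}{\nu_e}. \tag{3}$$

By the first inequality, (2) defines $F_{e',p}$ unambiguously, as a $\nu_e$-Lipschitz function. Since $A_e(\xi)\ge\xi+d_{\min}$, equations (1) and (2) determine all these functions by induction over time steps of length $d_{\min}$. By the second inequality, the $A_e$ are Lipschitz, uniformly over flows.

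The arrival time $a_p(\theta;h)$ is the composition of the $A_e$ along $p$, evaluated at $\theta$. The loss is the travel time $\ell_p(\theta;h)=a_p(\theta;h)-\theta$. It lies in $[0,\rho]$, where $\rho=\sum_e(d_e+b_e+U\Theta/\nu_e)$. The *excess delay* of $p\in\mathcal P_k$ is

$$r_p(\theta;h)=\ell_p(\theta;h)-\min_{q\in\mathcal P_k}\ell_q(\theta;h).$$

Continuity of travel times is standard (Cominetti et al., 2015). We need a Lipschitz version.

**Lemma 1.** *There is a constant $L\ge1$, depending only on the game, such that each $a_p$ and each $r_p$ changes by at most $L(|\theta-\theta'|+\operatorname{dist}(h,h'))$ between $(\theta,h)$ and $(\theta',h')$.*

*Proof.* Let $F'$ and $A'$ correspond to $h'$. Let $D(\zeta)$ be the largest value of $|F_{e,p}(\xi)-F'_{e,p}(\xi)|$ over $e$, $p$ and $\xi\le\zeta$, with $D(\zeta)=0$ for $\zeta\le0$. By (1),

$$\nu_e|A_e(\xi)-A'_e(\xi)|\le2nD(\xi). \tag{4}$$

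Let $e'$ follow $e$ on $p$, and let $\zeta\ge A_e(0)=A'_e(0)$. Choose $\xi,\xi'\le\zeta-d_{\min}$ with $A_e(\xi)=A'_e(\xi')=\zeta$. By symmetry, assume $\xi\le\xi'$. Then (2), (3) and (4) give

$$\begin{aligned}|F_{e',p}(\zeta)-F'_{e',p}(\zeta)|&\le F_e(\xi')-F_e(\xi)+D(\xi')\\&\le\nu_e\big(A_e(\xi')-A'_e(\xi')\big)+D(\xi')\le(2n+1)D(\zeta-d_{\min}).\end{aligned}$$

Thus $D(\zeta)\le\max\{\operatorname{dist}(h,h'),(2n+1)D(\zeta-d_{\min})\}$. Finitely many iterations give $D(\Theta+\rho)=O(\operatorname{dist}(h,h'))$. The claim follows from (4) by composing the uniformly Lipschitz maps $A_e$. □

### 2.2. Nash equilibria and the equilibrium gap

**Definition 2.1** (Nash equilibrium)**.** *The gap of a flow is its total excess delay,*

$$g(h)=\sum_p\int_0^\Theta h_p(\theta)\,r_p(\theta;h)\,d\theta .$$

*The set of Nash equilibria is $\mathcal N=\{h:g(h)=0\}$. A flow is an $\varepsilon$-equilibrium if, for almost every $\theta$, $h_p(\theta)>0$ implies $r_p(\theta;h)\le\varepsilon$.*

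The distance $\operatorname{dist}$ metrizes weak-* convergence on the set of flows, which is therefore compact. By Lemma 1, $g$ is continuous for this distance, and Lipschitz for $\|\cdot\|_\Theta$. Hence a sequence of flows converges to $\mathcal N$ if and only if its gap tends to zero.

### 2.3. Causality

Let $a^*_v(\theta;h)$ be the earliest time at which $v$ can be reached when leaving $o$ at time $\theta$. Each $A_e$ is nondecreasing and satisfies $A_e(\xi)>\xi$. Therefore

$$a^*_o=\theta,\qquad a^*_w=\min_{e=(v,w)}A_e(a^*_v)\quad(w\ne o). \tag{5}$$

Call a path *direct* for $(\theta,h)$ if it reaches each of its nodes $v$ at time $a^*_v$. Following minimizers backwards in (5) produces a direct path to any node.

**Lemma 2.** *Suppose $h=h'$ on $[0,\theta]$.*

1. *The times $a^*_v(\theta;\cdot)$ and the direct paths are the same under $h$ and $h'$.*
2. *If $q\in\mathcal P_k$ and $a_q(\theta';h)<a^*_{o_k}(\theta;h)$, then $a_q(\theta';h')=a_q(\theta';h)$.*

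*Proof.* Write $a^*_v=a^*_v(\theta;h)$. We claim that for every $\zeta\ge 0$, every $e=(v,w)$ and every $p\ni e$, we have $F_{e,p}=F'_{e,p}$ on $[0,\min(\zeta,a^*_v)]$. This holds for $\zeta=0$, and it holds for all $\zeta$ on first edges.

Assume the claim for $\zeta$. Let $e'$ follow $e=(v,w)$ on $p$, and put $s=\min(\zeta,a^*_v)$. By (1), $A_e=A'_e$ on $[0,s]$. By (2), $F_{e',p}=F'_{e',p}$ on $[0,A_e(s)]$. Since $A_e(s)\ge\min(\zeta+d_{\min},a^*_w)$, the claim holds for $\zeta+d_{\min}$.

Consequently, any trip that under $h$ reaches each of its nodes $v$ by time $a^*_v$ has the same timing under $h'$. Applied to direct paths, this gives $a^*_v(\theta;h')\le a^*_v$. Exchanging $h$ and $h'$ proves the first statement.

For the second, if the trip reached some node $v$ at or after $a_v^*$, then by (5) it would reach $o_k$ at or after $a^*_{o_k}$. So it reaches each node $v$ before $a^*_v$, and its timing is unchanged. □

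**Lemma 3.** *For every player $(k,\theta)$ and flow $h$, there is a path $p\in\mathcal P_k$ such that*

$$r_p(\theta;h')\le L\|h-h'\|_\theta\quad\text{for every flow }h'.$$

*Proof.* Take $p$ direct for $(\theta,h)$. Let $h''$ equal $h$ on $[0,\theta]$ and $h'$ afterwards. Then $r_p(\theta;h'')=0$ by Lemma 2, and $\operatorname{dist}(h',h'')\le\|h-h'\|_\theta$. Apply Lemma 1. □

## 3. No-regret learning in the repeated routing game

### 3.1. The online learning framework

The game is played afresh on days $\tau=1,2,\dots$. On day $\tau$, player $x=(k,\theta)$ uses the strategy $\pi^{(\tau)}(x)$, and these strategies produce the flow $h^{(\tau)}$. She then observes the vector $\ell^{(\tau)}=(\ell_p(\theta;h^{(\tau)}))_{p\in\mathcal P_k}$ for her own departure time, from which she can compute the excess delays $r^{(\tau)}$. An online algorithm maps her past observations to her next strategy. Initial strategies and tie-breaking rules are assumed measurable.

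### 3.2. Discounted regret

**Assumption 2.** *Discount sequences $(\gamma_\tau)$ are positive and nonincreasing, tend to zero, and satisfy $\Gamma_T=\sum_{\tau\le T}\gamma_\tau\to\infty$.*

**Definition 3.1** (Sublinear regret)**.** *An algorithm has sublinear discounted regret if, for every sequence of losses in $[0,\rho]$ and every path $p$,*

$$\limsup_{T\to\infty}\frac1{\Gamma_T}\sum_{\tau\le T}\gamma_\tau\big(\langle\pi^{(\tau)},\ell^{(\tau)}\rangle-\ell_p^{(\tau)}\big)\le0 .$$

*It has sublinear regret if this holds with all weights equal to one.*

Summation by parts shows that sublinear regret implies sublinear discounted regret for every discount sequence.

We say that the flows converge to $\mathcal N$ *on almost all days* if $\Gamma_T^{-1}\sum_{\tau\le T}\gamma_\tau g(h^{(\tau)})\to0$. Since $g$ is bounded, this is equivalent to convergence along a set of days of $\gamma$-weighted density one (Krichene et al., 2014, Lemma 1).

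### 3.3. Hedge algorithms

The *discounted Hedge algorithm* starts from a strategy with full support and sets

$$\pi^{(\tau+1)}_p\propto\pi^{(\tau)}_p\exp(-\gamma_\tau\ell^{(\tau)}_p). \tag{6}$$

We absorb the usual factor $1/\rho$ into $\gamma_\tau$. For square-summable discounts, this algorithm has sublinear discounted regret and converges to equilibrium in the static game (Krichene et al., 2014, Proposition 2 and Corollary 2).

Our exact convergence result uses a variant that favors recent days.

**Definition 3.2** (Hedge with forgetting)**.** *Fix $\alpha\in(0,1)$, and let $\lambda_\tau=\tau^{-\alpha}$ and $\beta_\tau=1+\log\tau$. Starting from $y^{(1)}=0$, set*

$$\pi^{(\tau)}_p\propto\exp(-\beta_\tau y_p^{(\tau)}),\qquad y^{(\tau+1)}=(1-\lambda_\tau)y^{(\tau)}+\lambda_\tau\ell^{(\tau)} .$$

This is a form of smooth fictitious play with vanishing smoothing (Benaïm & Faure, 2013), and the usual potential argument bounds its regret.

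**Proposition 1.** *Hedge with forgetting has sublinear regret.*

*Proof.* Let $\Phi_\beta(y)=-\beta^{-1}\log\sum_qe^{-\beta y_q}$. This function is nondecreasing in $\beta$. For $\pi_q\propto e^{-\beta y_q}$, it satisfies

$$\langle\pi,y\rangle-\frac{\log n}{\beta}\le\Phi_\beta(y)\le\min_qy_q,\qquad \Phi_\beta(y+z)\ge\Phi_\beta(y)+\langle\pi,z\rangle-\frac\beta2\|z\|_\infty^2 .$$

The last inequality is Hoeffding's lemma. Fix $p$ and put $D_\tau=y^{(\tau)}_p-\Phi_{\beta_\tau}(y^{(\tau)})\ge0$. Taking $z=\lambda_\tau(\ell^{(\tau)}-y^{(\tau)})$ and rearranging gives

$$\langle\pi^{(\tau)},\ell^{(\tau)}\rangle-\ell^{(\tau)}_p\le\frac{D_\tau-D_{\tau+1}}{\lambda_\tau}-D_\tau+\frac{\log n}{\beta_\tau}+\frac{\beta_\tau\lambda_\tau\rho^2}2 .$$

Sum over $\tau\le T$. Since $\lambda_1=1$ and $\lambda_\tau^{-1}-\lambda_{\tau-1}^{-1}\le1$, every $D_\tau$ has a nonpositive coefficient. The remaining terms sum to $o(T)$. □

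## 4. Convergence to Nash equilibria

### 4.1. Sublinear regret is not enough

**Proposition 2.** *There is a game with four edges, one destination, constant demand and no initial queues, in which all players use algorithms with sublinear regret and $\inf_\tau g(h^{(\tau)})>0$.*

*Proof.* Let $u\equiv3$ on $[0,3]$. The edges, given with their capacity and transit time, are $o\to v$ with $(2,1)$, two edges $v\to o_1$ with $(1,1)$ and $(3,4)$, and $o\to o_1$ with $(3,6)$. Number the three paths in the order of their last edges.

Players with $\theta\le2$ always take path 1. Their three possible arrival times are $2+3\theta$, $5+3\theta/2$ and $6+\theta$, so this choice is optimal.

For $\theta=2+s$ with $0<s\le1$, define on day $\tau$

$$(X,Y)=\tfrac s{10}(\cos\omega,\sin\omega),\qquad\omega=\tfrac{\pi\tau}2-3\log s .$$

Prescribe the flow $(1+X',\,1+2Y'-X',\,1-2Y')$, with derivatives taken in $s$. It is positive because $|X'|,|Y'|\le1/\sqrt{10}$. The waiting times on the two edges of path 1 are $1+Y$ and $3+X-Y$, so neither queue empties. The travel times are therefore $(6+X,\,6+Y,\,6)$, and the player's expected loss is

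$$6+\tfrac13\big(X+Y+XX'+2YY'-X'Y\big).$$

Over four consecutive days, $X$ and $Y$ average to zero. The terms $XX'$, $2YY'$ and $X'Y$ average to $s/200$, $2s/200$ and $3s/200$. So the player and each of her paths have average loss 6, and her regret is bounded.

Only four flows occur. None is an equilibrium, since all paths are used and $(X,Y)\neq0$. To obtain an algorithm, let each player follow this script until an observation differs from it, and use Hedge with forgetting from then on. □

### 4.2. Continuous-time dynamics and the failure of Hedge

The previous example relies on a script. The next one uses the algorithm (6) itself.

**Theorem 1.** *There is a single-origin game with initial queues that has the following property. For every discount sequence with $\gamma_\tau=O(1/\tau)$, there are initial strategies with full support, continuous in $\theta$, from which discounted Hedge satisfies*

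$$\limsup_{T\to\infty}\frac1{\Gamma_T}\sum_{\tau\le T}\gamma_\tau g(h^{(\tau)})>0 .$$

The network is a corridor $o=v_0\to v_1\to\dots\to v_5$, and $\Theta=1$. Its $j$-th edge has transit time 1 and $b_j=10j$, and the capacities are

$$(\nu_1,\dots,\nu_5)=(135,135,172,120,108).$$

Three populations have destinations off the corridor, each reached by two ramps.

| Population | Rate | Near ramp | Far ramp |
|---|---|---|---|
| 1 | 24 | $v_0$ | $v_3$ |
| 2 | 16 | $v_2$ | $v_4$ |
| 3 | 16 | $v_1$ | $v_5$ |

Two further populations, which have no choice of path, travel to $v_1$ at rate 2 and to $v_5$ at rate 144. Ramps have capacity 1000 and no initial queue, so they never congest. The ramp at $v_0$ has transit time 61, and the ramp at $v_j$ has transit time $60-10j$ for $j\ge1$.

All traffic enters edge $j$ before time $b_j$. By (1), leaving the corridor at $v_j$ gives arrival time $61+C_j(\theta)/\nu_j$, where $C_j(\theta)$ is the mass that departs by time $\theta$ and uses edge $j$. Leaving at $v_0$ gives $61+\theta$.

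Write $(1-\varphi_k(\theta))/2$ for the probability of the far ramp, and let $X_k(\theta)=\int_0^\theta\varphi_k$. When $\varphi=0$, the $C_j$ have slopes $(190,180,172,160,152)$, and each population is indifferent. In general, the differences $\delta_k$ between far and near travel times are

$$\delta_1=-\frac{12X_1+8X_2+8X_3}{172},\quad \delta_2=\frac{12X_1+8X_3}{135}-\frac{8X_2+8X_3}{120},\quad\delta_3=\frac{12X_1}{135}-\frac{8X_3}{108}.$$

Call a flow *symmetric* if $\varphi_2=\varphi_3$. Then $\delta_2=\delta_3$, so Hedge preserves symmetry. For symmetric flows, keeping the first two coordinates,

$$\delta(\theta)=M\int_0^\theta\varphi,\qquad M=\begin{pmatrix}-3/43&-4/43\\4/45&-2/27\end{pmatrix}.$$

At a symmetric equilibrium, $\varphi_k=\operatorname{sign}\delta_k$ almost everywhere on $\{\delta_k\ne0\}$. Also $\delta_k'=0$ almost everywhere on $\{\delta_k=0\}$. Hence, almost everywhere,

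$$(43|\delta_1|+45|\delta_2|)'=43\varphi_1\delta_1'+45\varphi_2\delta_2'=-3\varphi_1^2-\tfrac{10}3\varphi_2^2\le0 .$$

Since $\delta(0)=0$, *every symmetric equilibrium has $\delta\equiv0$.*

Put $\varphi=\tanh Y$, coordinatewise. The Hedge update becomes

$$Y^{(\tau+1)}=Y^{(\tau)}+\gamma_\tau\Psi(Y^{(\tau)}),\qquad\Psi(Y)(\theta)=\tfrac12M\int_0^\theta\tanh Y. \tag{7}$$

Its continuous-time limit is the replicator dynamics $\partial_tY=\Psi(Y)$. This equation has the solution $Y(t,\theta)=Z(t\theta/2)$, where

$$Z'(s)=M\int_0^1\tanh Z(s\sigma)\,d\sigma,\qquad\text{and hence}\qquad(sZ')'=M\tanh Z. \tag{8}$$

For any $Z(0)$, Picard iteration solves the first equation on $[0,\infty)$, and $Z'$ is bounded.

**Lemma 4.** *If $Z(0)\ne0$, then $Z(s)/s$ does not tend to zero as $s\to\infty$.*

*Proof.* Let $\psi=\langle Z,\tanh Z\rangle$ and $I(s)=\int_0^s\psi$. Then $I(s)>0$ for $s>0$, and $I(s)=O(s^2)$ at infinity. The rearrangement inequality gives $|Z_1\tanh Z_2|+|Z_2\tanh Z_1|\le\psi$. It follows that $|\langle Z,M\tanh Z\rangle|\le\psi$ and

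$$\big(s\det(Z,Z')\big)'=\det(Z,M\tanh Z)\ge\Big(\frac4{45}-\frac2{27}\Big)\psi=\frac2{135}\psi .$$

Integrating, we obtain

$$\tfrac2{135}I(s)\le s|Z||Z'|. \tag{9}$$

Suppose $Z(s)=o(s)$, and fix $\eta\in(0,1)$. Since $\tanh a\ge a/(1+a)$ for $a\ge0$, we have $|Z|^2\le(1+|Z|)\psi$. Hence $|Z|^2\le\eta R\psi$ on $[R,4R]$ for all large $R$.

Let $\chi$ equal 1 on $[2R,3R]$, vanish outside $[R,4R]$, and be linear in between. Multiply the second equation of (8) by $\chi^2Z$ and integrate by parts:

$$\int\chi^2s|Z'|^2\le\int\chi^2\psi+\frac12\int\chi^2s|Z'|^2+2\int(\chi')^2s|Z|^2 .$$

The last term is at most $8I(4R)$, so $\int_{2R}^{3R}s|Z'|^2\le18I(4R)$. Now integrate (9) over $[2R,3R]$ and apply the Cauchy–Schwarz inequality:

$$\tfrac2{135}R\,I(2R)\le\big(3\eta R^2I(4R)\big)^{1/2}\big(18I(4R)\big)^{1/2}.$$

For small enough $\eta$, this gives $I(4R)\ge8I(2R)$ for all large $R$, which contradicts $I(s)=O(s^2)$. □

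*Proof of Theorem 1.* Fix $Z(0)\ne0$, and let $h(t)$ be the flow given by $Y(t,\cdot)$. Suppose $t^{-1}\int_0^tg(h(s))\,ds\to0$. The symmetric flows form a compact set, on which $\delta(1)$ is continuous and vanishes wherever $g$ does. So the time average of $|\delta(1)|$ also tends to zero. But $Z(t/2)-Z(0)$ is half the time integral of $\delta(1)$, and this contradicts Lemma 4. Therefore

$$\limsup_{t\to\infty}\frac1t\int_0^tg(h(s))\,ds>0. \tag{10}$$

It remains to find an exact orbit of (7) that follows this solution. We use a shadowing argument, as in stochastic approximation (Benaïm, 1999).

Let $\gamma_\tau\le c/\tau$. Give $C([0,1],\mathbb R^2)$ the norm $\sup_\theta e^{-\kappa\theta}|Y(\theta)|$, with $\kappa$ so large that $\Psi$ is $1/(4c)$-Lipschitz. Since $\Psi$ is also bounded, the samples $\bar Y_\tau=Y(\Gamma_{\tau-1},\cdot)$ satisfy

$$\bar Y_{\tau+1}=\bar Y_\tau+\gamma_\tau\Psi(\bar Y_\tau)+E_\tau,\qquad\|E_\tau\|=O(\tau^{-2}).$$

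On the space of sequences with finite norm $\sup_\tau\tau\|V_\tau\|$, consider the equation

$$V_\tau=\sum_{s\ge\tau}\Big(E_s-\gamma_s\big[\Psi(\bar Y_s+V_s)-\Psi(\bar Y_s)\big]\Big).$$

Because $\sum_{s\ge\tau}s^{-2}\le2/\tau$, the right side maps this space to itself and is a $\frac12$-contraction. For its fixed point, $Y^{(\tau)}=\bar Y_\tau+V_\tau$ solves (7) exactly. The function $Y^{(1)}$ is continuous, so it defines initial strategies of the required kind.

Finally, $g(h^{(\tau)})-g(h(t))=O(1/\tau)$ for $t\in[\Gamma_{\tau-1},\Gamma_\tau]$. Thus $\sum_{\tau\le T}\gamma_\tau g(h^{(\tau)})$ differs from $\int_0^{\Gamma_T}g(h(t))\,dt$ by a bounded amount, and (10) completes the proof. □

### 4.3. Hedge with an indifference band

We return to arbitrary single-origin games. Replacing $\ell$ by $r$ in (6) does not change the algorithm. So discounted Hedge is the case $\varepsilon=0$ of the update

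$$\pi^{(\tau+1)}_p\propto\pi_p^{(\tau)}\exp\big(-\gamma_\tau(r^{(\tau)}_p-\varepsilon)^+\big). \tag{11}$$

Every positive value of $\varepsilon$ removes the oscillation.

**Theorem 2.** *Let $\varepsilon>0$, and let all players follow (11), with any discount sequence and any initial strategies of full support. Then every player's strategy converges, and the limit flow is an $\varepsilon$-equilibrium.*

*Proof.* Suppose that strategies converge for all players with $\theta<\theta_0$, which is vacuous for $\theta_0=0$. By dominated convergence, there is a day $\tau_0$ such that $\|h^{(\tau)}-h^{(\tau_0)}\|_{\theta_0}\le\varepsilon/(2L)$ for $\tau\ge\tau_0$.

Consider a player with $\theta<\theta_0+\varepsilon/(4LU)$. Then $\|h^{(\tau)}-h^{(\tau_0)}\|_\theta\le\varepsilon/L$ for $\tau\ge\tau_0$. By Lemma 3, one of her paths has excess delay at most $\varepsilon$ on all these days. So at least one of the sums

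$$S_q=\sum_\tau\gamma_\tau(r_q^{(\tau)}-\varepsilon)^+\in[0,\infty]$$

is finite, and her strategy converges to the one proportional to $\pi^{(1)}_qe^{-S_q}$. Finitely many such steps cover $[0,\Theta]$.

The flows therefore converge in $\|\cdot\|_\Theta$, and the excess delays converge by Lemma 1. A path used in the limit has $S_q<\infty$. Since $\Gamma_T\to\infty$, its limiting excess delay is at most $\varepsilon$. □

### 4.4. Convergence on almost all days

A fixed band allows a regret of $\varepsilon$ per day. To let the band vanish, we need a quantitative version of the last proof. We obtain it for projected gradient descent:

$$\pi^{(\tau+1)}=\operatorname{Proj}_{\Delta^{\mathcal P_k}}\big(\pi^{(\tau)}-\gamma_\tau\tilde\ell^{(\tau)}\big),\qquad\tilde\ell_p^{(\tau)}=(r_p^{(\tau)}-\varepsilon_\tau)^+ . \tag{12}$$

**Theorem 3.** *Let all players follow (12), with a common discount sequence satisfying $\gamma_1\rho\le1$ and a common positive nonincreasing sequence $(\varepsilon_\tau)$. Then*

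$$\sum_{\tau\le T}\gamma_\tau g(h^{(\tau)})\le U\Theta\Big(\sum_{\tau\le T}\gamma_\tau\varepsilon_\tau+n\,e^{2nLU\Theta/\varepsilon_T}\Big). \tag{13}$$

*If $\varepsilon_\tau\to0$ and $\varepsilon_\tau\log\Gamma_\tau\to\infty$, the algorithm has sublinear discounted regret and the flows converge to $\mathcal N$ on almost all days.*

*Proof.* One step has the form $\pi'_q=(\pi_q-\gamma\tilde\ell_q+\kappa)^+$, where $\kappa\ge0$ because $\tilde\ell\ge0$. No coordinate gains more than $\kappa$, and a path $p$ with $\tilde\ell_p=0$ gains exactly $\kappa$. Since $\gamma\tilde\ell_q\le1$, we also have $\pi'_q\le\pi_q(1-\gamma\tilde\ell_q)+\kappa$. Summing over $q$, we find that whenever $\tilde\ell_p=0$,

$$\|\pi'-\pi\|_1\le2n(\pi'_p-\pi_p),\qquad\gamma\langle\pi,\tilde\ell\rangle\le n(\pi'_p-\pi_p). \tag{14}$$

Define

$$N(\theta)=1+\frac L{\varepsilon_T}\sum_{\tau\le T}\|h^{(\tau+1)}-h^{(\tau)}\|_\theta .$$

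Fix a player $(k,\theta)$ and cut the days $1,\dots,T$ into intervals. A new interval begins when the flow differs by more than $\varepsilon_T/L$, in $\|\cdot\|_\theta$, from the flow on the first day of the current one. There are at most $N(\theta)$ intervals.

By Lemma 3, each interval has a path with $\tilde\ell_p=0$ throughout, so (14) telescopes on it. The player's total movement is thus at most $2nN(\theta)$, and

$$\sum_{\tau\le T}\gamma_\tau\langle\pi^{(\tau)},\tilde\ell^{(\tau)}\rangle\le nN(\theta).$$

Integrating the movement bound over players gives $N(\theta)\le1+(2nLU/\varepsilon_T)\int_0^\theta N$. By Grönwall's inequality, $N\le e^{2nLU\Theta/\varepsilon_T}$. Integrating the loss bound and using $r\le\tilde\ell+\varepsilon_\tau$ proves (13). Under the additional hypotheses, its right side is $o(\Gamma_T)$.

Finally, expanding the squared distance to a vertex of the simplex, as in Zinkevich (2003), bounds the discounted regret for $\tilde\ell$ by $1+\frac12n\rho^2\sum_{\tau\le T}\gamma_\tau^2$. Passing to $\ell$ adds at most $\sum_{\tau\le T}\gamma_\tau\varepsilon_\tau$. Both terms are $o(\Gamma_T)$. □

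### 4.5. Strong convergence to Nash equilibria

Theorem 3 leaves room for rare bad days. We exclude them by making each player adapt faster than those who leave before her.

**Definition 4.1** (Ordered learning)**.** *Play is $\varepsilon$-ordered on day $\tau$ if every player $(k,\theta)$ has a nonempty set $W$ of earlier days such that:*

1. *$\|h^{(s)}-h^{(\tau)}\|_\theta\le\varepsilon$ for all $s\in W$;*
2. *whenever $p,q\in\mathcal P_k$ satisfy $\ell_q^{(s)}\ge\ell_p^{(s)}+\varepsilon$ for all $s\in W$, we have $\pi_q^{(\tau)}\le\varepsilon$.*

These conditions do not restrict how later players move during $W$. They could overtake the player and spoil a path that used to be good. The next lemma bounds the total harm they can do.

**Lemma 5.** *Fix a flow $h$, a path $q\in\mathcal P_k$, a number $\eta>0$ and a measurable set $S\subseteq[0,\Theta]$. Suppose that for each $\theta\in S$ there is a flow $h'$, depending on $\theta$, with*

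$$r_q(\theta;h')+L\|h-h'\|_\theta\le\eta .$$

*Then $\int_Sh_q(\theta)\,r_q(\theta;h)\,d\theta\le2\nu_{\max}(\rho+L\Theta)\eta$.*

*Proof.* Let $\mu=2\nu_{\max}\eta$. The departures with $H_q(\theta)<\mu$ carry mass at most $\mu$ on $q$, and contribute at most $\rho\mu$ to the integral.

Take any other $\theta\in S$, and choose $\theta'<\theta$ with $H_q(\theta)-H_q(\theta')=\mu$. Let $h''$ equal $h$ on $[0,\theta]$ and $h'$ afterwards. By Lemma 1, $r_q(\theta;h'')\le\eta$. The mass $\mu$ must pass through the last edge of $q$, so (2) and (3) give

$$a_q(\theta';h'')\le a_q(\theta;h'')-\mu/\nu_{\max}<a^*_{o_k}(\theta;h'').$$

By the two parts of Lemma 2, the first and last terms are unchanged when $h''$ is replaced by $h$. Hence

$$r_q(\theta;h)\le a_q(\theta;h)-a_q(\theta';h)\le L(\theta-\theta')\le L\int_0^\theta\mathbf 1\{H_q(\theta)-H_q(s)\le\mu\}\,ds .$$

For fixed $s$, the departures $\theta\ge s$ with $H_q(\theta)-H_q(s)\le\mu$ carry mass at most $\mu$ on $q$. By Fubini's theorem, the remaining contribution is at most $L\Theta\mu$. □

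**Theorem 4.** *For every single-origin game there is a constant $C$ such that, if play is $\varepsilon$-ordered on day $\tau$ for some $\varepsilon>0$, then $g(h^{(\tau)})\le C\varepsilon$. In particular, if play is $\varepsilon_\tau$-ordered on all late days and $\varepsilon_\tau\to0$, then $(h^{(\tau)})$ converges to $\mathcal N$.*

*Proof.* Fix $q\in\mathcal P_k$ and let $S=\{\theta:\pi_q^{(\tau)}(k,\theta)>\varepsilon\}$. For $\theta\in S$, apply Lemma 3 to $h^{(\tau)}$. By the first condition, the resulting path $p$ has $r_p^{(s)}\le L\varepsilon$ for all $s\in W$. By the second, some day $s\in W$ has $r_q^{(s)}<(L+1)\varepsilon$.

Lemma 5 therefore applies with $h=h^{(\tau)}$, $h'=h^{(s)}$ and $\eta=(2L+1)\varepsilon$. The departures outside $S$ contribute at most $U\Theta\rho\varepsilon$. Summing over $q$ proves the claim, with

$$C=n\big[2\nu_{\max}(\rho+L\Theta)(2L+1)+U\Theta\rho\big].\qquad\square$$

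**Corollary 1.** *In any single-origin game, let each player $(k,\theta)$ use Hedge with forgetting, with exponent*

$$\alpha(\theta)=\frac23-\frac{\theta}{3\Theta}.$$

*Then every player has sublinear regret, the sequence $(h^{(\tau)})$ converges to $\mathcal N$, and*

$$g(h^{(\tau)})=O\Big(\frac{\log\log\tau}{\log\tau}\Big),$$

*with a constant depending on the game.*

*Proof.* The regret statement is Proposition 1. Let $\varepsilon=c\log\log\tau/\log\tau$, where $c\ge2$ is a large constant. For the player $(k,\theta)$, let $W$ consist of the $\lceil\tau^{\alpha(\theta)}\log\tau\rceil$ days just before $\tau$. For large $\tau$ they all lie in $[\tau/2,\tau)$. We check Definition 4.1 with estimates that are uniform over players.

The map $z\mapsto(e^{-z_p}/\sum_qe^{-z_q})_p$ is 2-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. So on a day $s\in W$, a player departing at $\theta'$ moves by at most

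$$2\rho\big(\beta_{s+1}s^{-\alpha(\theta')}+1/s\big)=O\big(\tau^{-\alpha(\theta')}\log\tau\big).$$

For $\theta'\le\theta$, her total movement during $W$ is therefore $O(\tau^{-(\theta-\theta')/(3\Theta)}\log^2\tau)$. This is $O(1/\log\tau)$ when $\theta-\theta'\ge9\Theta\log\log\tau/\log\tau$. The other predecessors have mass at most $9U\Theta\log\log\tau/\log\tau$, and any two strategies are at distance at most 2. The first condition follows for large enough $c$.

In the average $y^{(\tau)}$, the days before $W$ have total weight $\prod_{s\in W}(1-\lambda_s)\le1/\tau$. If $\ell_q^{(s)}\ge\ell_p^{(s)}+\varepsilon$ on $W$, then for large $\tau$

$$y_q^{(\tau)}-y_p^{(\tau)}\ge(1-1/\tau)\varepsilon-\rho/\tau\ge\varepsilon/2 .$$

Thus $\pi_q^{(\tau)}\le e^{-\beta_\tau\varepsilon/2}\le1/\log\tau\le\varepsilon$, which is the second condition. Theorem 4 now applies. □

The same argument covers a version of the method of successive averages, a common heuristic in dynamic traffic assignment.

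**Corollary 2.** *In any single-origin game, suppose that after day $\tau$ each player $(k,\theta)$ moves a fraction $\tau^{-\alpha(\theta)}$ of her strategy to a path that was fastest for her on that day, with $\alpha$ as in Corollary 1. Then the flows converge to $\mathcal N$, with the same bound on the gap.*

*Proof.* Use the same sets $W$. A player departing at $\theta'$ moves by at most $2s^{-\alpha(\theta')}$ on day $s$, which gives the first condition as before. A path that is never fastest during $W$ has probability at most $1/\tau$ on day $\tau$, which gives the second. □

## 5. Conclusion

With queues, neither sublinear regret nor the discounted Hedge algorithm guarantees equilibrium. Nash flows over time can still be learned on every single-origin network, using only each player's own vector of path travel times. A vanishing indifference band gives convergence on almost all days with a common discount sequence. Forgetting at rates ordered by departure time gives convergence of the actual sequence. The proofs of convergence use no potential, monotonicity or uniqueness of equilibrium.

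Our rates are logarithmic, and the constants can be exponential in the size of the instance. We do not know whether no-regret learning admits polynomial rates here. The arguments need a common origin and full observation of path losses. It also remains open whether unmodified Hedge can fail with one destination and no initial queues.
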